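\documentclass[10pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks, linkcolor=red, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\wb}{\mathbf{w}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}

\title{Benign Oscillation Is Ensembling:\\ An Exact Law for Feature Learning with Large Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

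\begin{abstract}
Ensembling and large learning rates are two ways to make a neural network use more of the features in its data. We prove that in a multi-view data model they do the same thing, and we compute the exchange rate. We train a two-layer CNN with activation $\mathrm{ReLU}^q$, $q\ge3$, by gradient descent on the Huber loss, with a constant learning rate $\eta$ and a small random initialization. For every $\eta$ outside a discrete set, training converges to zero loss, and exactly
\[
N(\eta)=\big\lceil(\eta q^2/2)^{q/(q-2)}\big\rceil
\]
neuron--feature pairs per class become active. The features so learned are asymptotically independent and uniform. Consequently, the network can be coupled with an ensemble of $N(\eta)$ independent networks trained with a small learning rate, so that both learn the same features and have the same test error to leading order. The expected fraction of features that are missed decays exponentially in $\eta^{q/(q-2)}$. We assume nothing about the trajectory and inject no noise. When $N(\eta)\ge2$, we prove that the output oscillates around the label and that this oscillation activates the pairs in polynomial time.
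\end{abstract}

\section{Introduction}\label{sec:intro}

Most classes of natural data can be recognized from any one of several features. A network that has learned one of them already fits almost all of its training data, and it can memorize the rest. It then fails on test points where that feature is hidden. \citet{allenzhu} proved that this happens in a multi-view data model. They also proved that an ensemble repairs it, because independent runs pick different features.

\citet{lu} proposed that a large learning rate is another remedy. In their account, called \emph{benign oscillation}, the output of the network keeps crossing the label. The residuals on the two sides do not cancel, and their sum trains features that smooth convergence would have left unused. Their theorem concerns one strong and one weak feature. It assumes that the oscillation lasts forever, and it shows that the weak feature reaches a constant size at some time. This leaves open the quantitative question behind the proposal: how many features has a network learned at the end of training with learning rate $\eta$, and what are they worth in test error?

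We answer this question exactly for features of equal strength. The mechanism is that
\begin{center}
\emph{oscillation wakes dormant neurons one at a time, each brings a fresh random feature,\\ and the process ends when exactly $N(\eta)$ of them are awake.}
\end{center}
One run with a large learning rate therefore does the work of $N(\eta)$ independent runs with a small one. For the cubic activation, $N(\eta)=\lceil(9\eta/2)^3\rceil$, so doubling the learning rate multiplies the size of the equivalent ensemble by about eight.

\subsection{Outline of the Paper}
Section~\ref{sec:setting} defines the model. Section~\ref{sec:one} explains the mechanism informally on one training point. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:conclusions} lists what they do not cover. Complete proofs are in the appendices.

\subsection{Our Contributions}

\paragraph{An exact law for the end of training.}
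We prove global convergence at learning rates that may exceed the stability threshold of the small learning rate solution by any fixed factor. We also identify which neurons learn which features (Theorem~\ref{thm:main}). There is a phase transition at each of the values $\eta_N=2N^{1-2/q}/q^2$, $N=1,2,\dots$

\paragraph{Equivalence with an ensemble.}
We couple the trained network with an ensemble of $N(\eta)$ networks and compute their common test error (Theorem~\ref{thm:ensemble}). The gain is not a consequence of flatness alone: there are stable interpolating networks with no gain at all (Remark~\ref{rem:flat}).

\paragraph{Oscillation as a conclusion.}
We prove that the residual alternates in sign with constant amplitude until all $N(\eta)$ neurons are awake, and that this takes polynomial time (Theorem~\ref{thm:osc}).

\subsection{Related Works}

\paragraph{Large learning rate training.}
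Gradient descent often runs at the edge of stability \citep{cohen}, where oscillation reduces sharpness \citep{damian,kreisler}, and it generically avoids unstable minima \citep{ahn22,chemnitz}. Benefits of a large learning rate for feature learning were proved by \citet{li}, \citet{ahn23} and \citet{lu}. The idea that oscillating residuals accumulate and drive dormant features is due to \citet{lu}.

The closest work on our mechanism is that of \citet{kim}, on deep linear networks with parallel pathways. They prove that spreading a signal evenly over $H$ pathways of depth $L$ multiplies the sharpness by $H^{2/L-1}$. They give a local analysis of the drift toward such balanced solutions, and they confirm the drift in experiments. Our thresholds $\eta_N$ come from the same sharpness calculation; see also \citet{nacson}. That calculation gives a lower bound on the number of active neurons, provided training converges. We prove convergence and the matching upper bound, we determine which neurons are used, and we do so in the presence of incomplete and memorized examples. The statements on generalization depend on all of these. Our energy function is the mirror descent potential of diagonal networks \citep{woodworth}. Finite-step corrections to it were studied in depth two by \citet{even} and \citet{sanyal}.

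\paragraph{Feature learning in multi-view data.}
Our data model is a simplified form of that of \citet{allenzhu}, and our network follows \citet{cao}. Known ways to learn several redundant features include ensembling and distillation \citep{allenzhu}, mixup \citep{chidambaram}, and sharpness-aware minimization \citep{springer}. To our knowledge, no earlier result obtains the effect of an ensemble from the learning rate alone, or determines the number of learned features as a function of the learning rate.

\section{Problem Setting}\label{sec:setting}

\paragraph{Data generation model.}
There are $J\ge2$ classes, each with $K\ge2$ features, called \emph{views}. The views $\{\vb_{j,l}\}_{j\in[J],l\in[K]}$ and the noise directions $\{\eb_\nu\}_{\nu\in[d]}$ together form an orthonormal basis of $\mathbb R^{JK+d}$. A data point $(\xb,y)$ has a uniform label $y\in[J]$ and $K+1$ patches, generated from independent choices as follows.
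\begin{itemize}
\item \textbf{View patches.} With probability $1-\rho$, let $A=[K]$. Otherwise, draw $A$ from a fixed distribution $\pi$ on the nonempty proper subsets of $[K]$. Set $\xb^{(l)}=\one\{l\in A\}\,\vb_{y,l}$ for $l\in[K]$.
\item \textbf{Noise patch.} Set $\xb^{(K+1)}=\beta\eb_\nu$, where $\nu$ is uniform on $[d]$ and $\beta>0$ is the noise strength.
\end{itemize}
We call the point \emph{strong} if $A=[K]$ and \emph{weak} otherwise. The training set consists of $n$ independent points from each class. The noise patches are exactly orthogonal unless they coincide. They idealize the nearly orthogonal Gaussian patches of \citet{cao} and \citet{lu}.

\paragraph{Two-layer CNN.}
Fix an integer $q\ge3$ and let $\sigma(z)=\max\{z,0\}^q$. The network has one output per class,
\[
F_j(\xb)=\sum_{r\in[m]}\sum_{p=1}^{K+1}\sigma\big(\langle\wb_{j,r},\xb^{(p)}\rangle\big),\qquad j\in[J].
\]
Its test error is $\err(F)=\mathbb P\big(F_y(\xb)\le\max_{j\ne y}F_j(\xb)\big)$.

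\paragraph{Loss function and gradient descent.}
We regress on one-hot labels \citep{hui} with the Huber loss $\ell$. It is defined by $\ell(0)=0$ and $\ell'(z)=\max\{-\tau,\min\{z,\tau\}\}$, so it equals the square loss $z^2/2$ for $|z|\le\tau$. The entries of $\Wb^{(0)}$ are independent $\mathcal N(0,\sigma_0^2)$ variables, and
\[
\Wb^{(t+1)}=\Wb^{(t)}-\eta\nabla L(\Wb^{(t)}),\qquad
L(\Wb)=\frac1n\sum_{i=1}^{Jn}\sum_{j\in[J]}\ell\big(\one\{y_i=j\}-F_j(\xb_i)\big).
\]
The updates use the full batch, so none of the effects below comes from gradient noise.

\paragraph{Generalization via view learning.}
For each class $j$, rank the $mK$ pairs $(r,l)$ in decreasing order of $\langle\wb_{j,r}^{(0)},\vb_{j,l}\rangle$. Let $(r_{j,k},l_{j,k})$ be the $k$-th pair. Its \emph{share} of the output at time $t$ is
\[
a_{j,k}^{(t)}=\sigma\big(\langle\wb^{(t)}_{j,r_{j,k}},\vb_{j,l_{j,k}}\rangle\big).
\]
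We say that a view is \emph{learned} if some pair containing it has a share of constant order. The test error is determined by which views are learned.

\section{Understand the Ensemble: Single Training Data Case}\label{sec:one}

This section is informal and is not used in the proofs. Take $q=3$, one output, and one strong training point without noise. Let $u_1>u_2>\cdots$ be the positive inner products between filters and views. We call them \emph{units}. The output is $f=\sum_ku_k^3$, and the update is $u_k\leftarrow u_k+su_k^2$ with $s=3\eta\ell'(1-f)$. In terms of the \emph{depth} $h_k=1/u_k$, this becomes
\begin{equation}\label{eq:intuition}
h_k^{(T)}=h_k^{(0)}-\sum_{t<T}s_t+\sum_{t<T}\frac{s_t^2}{h_k^{(t)}+s_t}.
\end{equation}
The first sum is common to all units. The second is negligible for a dormant unit, whose depth is of order $1/\sigma_0$. The dormant units therefore form a queue that moves rigidly, with large gaps between its members.

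\paragraph{Small learning rate regime: one winner.}
The queue advances until unit $1$ fits the label. The residual then vanishes and the queue stops. One view is learned, and by symmetry it is uniformly random.

\paragraph{Large learning rate regime: the queue keeps moving.}
If the solution with one active unit is unstable, then $s_t$ oscillates. The depth of the active unit stays bounded, so its two sums in \eqref{eq:intuition} must grow at the same rate. The second sum has positive terms, and hence $\sum_ts_t$ grows linearly. This is the accumulation found by \citet{lu}. Here it pulls unit $2$ out of the queue, then unit $3$, and so on.

\paragraph{Outcome of oscillation: exactly $N(\eta)$ winners.}
For general $q$, an interpolating solution with shares $a_k$ has sharpness $q^2\sum_ka_k^{2-2/q}$. With $N$ active units, its smallest possible value is $q^2N^{-(1-2/q)}$. This is below $2/\eta$ precisely when $N>(\eta q^2/2)^{q/(q-2)}$. We will show that the queue stops at the first such $N$. The views of the first $N$ units are nearly independent, just like the winners of $N$ separate runs.

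\paragraph{Difficulties with multiple data.}
Weak points keep large residuals until their noise is memorized. For a long time they push the active units out of balance, which can restart the oscillation repeatedly. We must show that all these episodes together do not wake unit $N+1$. We do so with an energy inequality that bounds the total future oscillation from any time onward (Lemma~\ref{lem:energy}).

\section{Main Theory}\label{sec:main}

\subsection{Key Conditions and Assumptions}

Define
\[
\Gamma=(\eta q^2/2)^{q/(q-2)},\qquad N=\lceil\Gamma\rceil,\qquad
c_\eta=1-\Big(\frac{N-1}{\Gamma}\Big)^{\frac{q-2}{2q-2}}>0.
\]
We treat $J,K,q,\pi,\eta,\tau$ and an exponent $\zeta>0$ as constants, and we take $n$ sufficiently large. The constants $C,c>0$ and the asymptotic notation may depend on these quantities. The one exception is $O(\tau)$, whose implied constant depends only on $(q,\eta)$. The notation $\tO$ hides powers of $\log n$.

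\begin{assumption}[Conditions on hyperparameters]\label{ass:main}
(i) $\Gamma$ is not an integer. (ii) $\tau\le\tau_0$, where $\tau_0>0$ depends only on $(q,\eta)$. (iii) $m\ge\log^2n$, $d\ge n^3$, $\sigma_0\le n^{-4}$ and $\rho\ge1/n$. (iv) The noise strength satisfies
\[
n^{\zeta}\cdot m\rho n\le\beta^q\le n^{1-\zeta}.
\]
\end{assumption}

Condition (i) says that $\eta_{N-1}<\eta<\eta_N$, where $\eta_N=2N^{1-2/q}/q^2$. Condition (ii) prevents a single step from switching off a neuron. \citet{kim} show that for the unclipped square loss such sign flips become possible above a constant multiple of $\eta_1$. The number $N$ does not depend on $\tau$. Condition (iv) describes the regime that matters in the multi-view model: the strong data teach a view before noise is memorized, while the weak data are memorized before they can teach one. An example is $\zeta=1/10$, $m=\lfloor n^{1/10}\rfloor$, $\rho=n^{-1/3}$ and $\beta^q=n^{9/10}$.

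\subsection{Main Theoretical Results}

Our first theorem covers small learning rates ($N=1$) and large ones ($N\ge2$) together. It is proved in Appendix~\ref{app:main}.

\begin{theorem}[Exact number of active pairs]\label{thm:main}
Under Assumption~\ref{ass:main}, the following hold with probability $1-n^{-\Omega(1)}$.
\begin{enumerate}
\item The weights converge to a point $\Wb^{(\infty)}$ with $L(\Wb^{(\infty)})=0$.
\item In every class $j$, the first $N$ pairs become active and carry the output:
\[
\min_{k\le N}a_{j,k}^{(\infty)}\ge c_\eta-o(1),\qquad
\sum_{k\le N}a_{j,k}^{(\infty)}=1-o(1),\qquad
\sum_{k\le N}\Big|a_{j,k}^{(\infty)}-\frac1N\Big|\le\sqrt{2\log\frac N\Gamma}+o(1).
\]
\item Apart from these $JN$ pairs, every filter $\wb$ and every view $\vb$ satisfy $\sigma(\langle\wb^{(t)},\vb\rangle)\le8n^{3\zeta/4}\sigma_0^q$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

The last bound in part 2 tends to zero as $\eta\uparrow\eta_N$, and also as $N\to\infty$. In both cases the network approaches a uniform average of $N$ single-view predictors.

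We now compare with an actual ensemble. Let $F$ be the limit network at learning rate $\eta$. Let $\bar F$ be the average of $N$ limit networks of the same architecture, trained on the same data from independent initializations with a constant learning rate $\eta'<\eta_1$. Let
\[
M=\frac1J\sum_{j\in[J]}\pi\big(\{A:\ l_{j,1},\dots,l_{j,N}\notin A\}\big)
\]
be the probability that a weak point shows none of the views learned by $F$.

\begin{theorem}[A large learning rate is an ensemble]\label{thm:ensemble}
Suppose that Assumption~\ref{ass:main} holds for both $\eta$ and $\eta'$. The initializations of $F$ and $\bar F$ can be coupled so that the following hold with probability $1-O(1/m)-n^{-\Omega(1)}$.
\begin{enumerate}
\item The $k$-th member of the ensemble learns the view $l_{j,k}$ of class $j$ and no other view of that class. Thus $F$ and $\bar F$ learn the same views with the same multiplicities.
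\item Outside a set of test points of probability $o(\rho)$, we have $\max_j|F_j(\xb)-\bar F_j(\xb)|\le\sqrt{\tfrac12\log(N/\Gamma)}+o(1)$.
\item Both $\err(F)$ and $\err(\bar F)$ equal $\rho\big((1-1/J)M+o(1)\big)$.
\end{enumerate}
Moreover, $\mathbb E[M]=\mathbb E_{A\sim\pi}\big[(1-|A|/K)^N\big]+O(1/m)$.
\end{theorem}

The proof is in Appendix~\ref{app:ensemble}.

\paragraph{Division of generalization.}
Suppose that a weak point shows a single uniformly random view. Every $\eta<\eta_1$ then gives test error $(1-1/J)(1-1/K)\rho+o(\rho)$, even with infinite training time. Each threshold $\eta_N$ that the learning rate crosses multiplies the mean of the leading term by $1-1/K$. With probability at least $1-JK\exp(-\Gamma/K)-o(1)$, all views are learned and the error is $o(\rho)$. All of these networks have zero training loss.

\begin{remark}[Flatness does not explain the gain]\label{rem:flat}
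In each class, give $N$ filters the share $1/N$ on one and the same view, and fit the remaining weak points by their noise. This network interpolates. Its sharpness is at most $q^2(N^{-(1-2/q)}+\beta^2/n)<2/\eta$, so it is linearly stable. Yet it has learned only one view per class. Stability limits how concentrated the shares can be, but the diversity of the views comes from the trajectory.
\end{remark}

The last theorem shows that the ensemble is built by oscillation. Its proof is in Appendix~\ref{app:osc}.

\begin{theorem}[Oscillation and polynomial time]\label{thm:osc}
Suppose that Assumption~\ref{ass:main} holds and $N\ge2$. With probability $1-n^{-\Omega(1)}$, for every class $j$ there are times $t_\circ<t^\star\le C\sigma_0^{2-q}$ with $t^\star-t_\circ\ge cn^{-\zeta/4}\sigma_0^{2-q}$ such that:
\begin{enumerate}
\item on $[t_\circ,t^\star]$, the residual $1-F_j(\xb_i)$ of every strong training point of class $j$ has absolute value at least $\tau/5$ and changes sign at every step;
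\item $a_{j,k}^{(t^\star)}\ge c_\eta/2$ for all $k\le N$.
\end{enumerate}
\end{theorem}

\section{Conclusions}\label{sec:conclusions}

In the multi-view model, the learning rate is an ensemble size. Oscillation wakes neurons in the order of their initialization, and it ends once enough of them are awake to share the output stably. This determines the learned features and the test error.

The results have limits. They use the Huber loss with a small constant threshold, full-batch updates and exactly orthogonal noise. They do not cover the unclipped square loss or Gaussian noise. They also do not cover the cross-entropy loss, so they do not conflict with the single-model lower bound of \citet{allenzhu}. Finally, Theorem~\ref{thm:osc} bounds the time at which the ensemble first forms, but we give no rate for the convergence of the weights afterwards.

\appendix

\section{Preliminary Lemmas on Concentration}\label{app:conc}

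Assumption~\ref{ass:main} is in force in all appendices. We write
\[
\theta=1-\frac2q,\quad \kappa=\frac{\eta q^2}{2}=\Gamma^\theta,\quad
D=\sigma_0^{2-q},\quad B=\frac D{\beta^q},\quad
\omega=n^{-\zeta},\quad E=n^{-\zeta/2}D,\quad \gamma=n^{-\zeta/4}.
\]
The assumption implies $\zeta<1/2$, $m\le n$, $\rho\le\omega^2$, $1\le\beta^2\le\beta^q\le\omega n$, $D\ge n^4$ and $E\ge n^3$.

\begin{lemma}\label{lem:gauss}
Let $X_1>X_2>\cdots$ be the ordered values of $mK$ independent standard Gaussians, and let $\bar x=O(\sqrt{\log n})$. The density of $X_1$ is $\tO(1)$ on $(-\infty,\bar x]$. For $k\le N$ and $\epsilon>0$,
\[
\mathbb P(X_k-X_{k+1}\le\epsilon,\ X_1\le\bar x)=\tO(\epsilon).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $\phi$ and $\Psi$ be the Gaussian density and upper tail. On $(-\infty,\bar x]$ we have $\phi\le\tO(1)\Psi$. The density of $X_1$ is $mK\phi(1-\Psi)^{mK-1}$, and $mK\Psi(1-\Psi)^{mK-1}\le1$. This gives the first claim.

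Next, fix one of the unordered variables $X$, and let $Y$ be the $k$-th largest of the others. Conditioning on $Y$ gives $\mathbb P(Y<X\le\min\{Y+\epsilon,\bar x\})\le\tO(\epsilon)\,\mathbb P(X>Y)$. Sum over the choices of $X$. The probabilities $\mathbb P(X>Y)$ sum to $k$, which gives the second claim.
\end{proof}

\begin{lemma}\label{lem:init}
The following hold with probability $1-n^{-\Omega(1)}$.
\begin{enumerate}
\item The training noise patches are distinct, and each class has $\tO(\rho n)$ weak training points.
\item Along each view and each training noise direction, all initial filter coordinates are $O(\sigma_0\sqrt{\log n})$, and each output has at least $N+1$ filters with coordinate at least $\sigma_0$.
\item For each class $j$, the ordered values $X_1>X_2>\cdots$ of $\langle\wb^{(0)}_{j,r},\vb_{j,l}\rangle/\sigma_0$ satisfy $X_{k+1}^{2-q}-X_k^{2-q}\ge(q-2)\gamma$ for all $k\le N$.
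\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
A collision of noise patches has probability at most $(Jn)^2/d$. The rest of parts 1 and 2 follows from Chernoff and Gaussian tail bounds and a union bound, using $\rho n\ge1$ and $m\ge\log^2n$. Given part 2, a failure of part 3 implies $X_k-X_{k+1}=\tO(\gamma)$ for some $k\le N$. By Lemma~\ref{lem:gauss}, this has probability $\tO(\gamma)$.
\end{proof}

\section{Proofs for the Exact Law (Theorem~\ref{thm:main})}\label{app:main}

We work on the event of Lemma~\ref{lem:init}. The outputs $F_j$ are trained independently of one another, so we fix $j$ and drop it from the notation.

\subsection{Preliminary Analysis}\label{app:prelim}

Every patch is a nonnegative multiple of a basis vector. Hence a filter coordinate moves only if it is positive and its direction occurs in the training set. No direction occurs in two classes, so the coordinates along the directions of class $j$ evolve on their own. We call those that are initially positive \emph{units}, and we denote their values by $u_k$.

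Index the training points of class $j$ by $i\in[n]$, and let $\cW$ be the set of weak ones. Let $\cV=\{1,2,\dots\}$ be the set of view units, numbered by rank. The other units are noise units. Let $k(i)$ be the noise unit of point $i$ with the largest initial value. Put $\chi_{ik}=1$ if point $i$ contains the direction of unit $k$, and $\chi_{ik}=0$ otherwise. Put $\lambda_k=1$ for view units and $\lambda_k=\beta^2$ for noise units. The share and depth of a unit, and the residual of a point, are
\[
a_k=\lambda_k^{q/2}u_k^q,\qquad h_k=\frac1{(q-2)\lambda_ka_k^\theta},\qquad
\varepsilon_i=1-\sum_k\chi_{ik}a_k .
\]
Let $g_i=\ell'(\varepsilon_i)$. A superscript $+$ denotes the next iterate, and $\Delta$ denotes the change in one step. The update is
\begin{equation}\label{eq:update}
u_k^+=u_k(1+z_k),\qquad z_k=\frac{s_ka_k}{u_k^2}=s_k\lambda_ka_k^\theta,\qquad
s_k=\frac{\eta q}n\sum_i\chi_{ik}g_i .
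\end{equation}
We also use
\[
\cL=\frac1n\sum_i\ell(\varepsilon_i),\qquad
G=\frac1n\sum_ig_i\varepsilon_i\ge\frac1n\sum_ig_i^2,\qquad
S(a)=\kappa\sum_{k\in\cV}a_k^{1+\theta}.
\]
By Cauchy--Schwarz, $s_k^2\le\eta^2q^2G$. Lemma~\ref{lem:init} gives
\begin{equation}\label{eq:init}
h_N^{(0)}\le D,\qquad h_{k+1}^{(0)}-h_k^{(0)}\ge\gamma D\ \ (k\le N),\qquad
h_{k(i)}^{(0)}\le B,\qquad m|\cW|B=\tO(\omega D).
\end{equation}

\begin{lemma}[Boundedness and sign stability]\label{lem:bounded}
At all times, every unit satisfies $u_k>0$, $a_k\le2$ and $|z_k|\le2\eta q\tau$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Initially $a_k\le1$. We have $|s_k|\lambda_k\le\eta q\tau$ for every unit, because a noise unit occurs in only one point and $\beta^2\le n$. So $a_k\le2$ implies $|z_k|\le2\eta q\tau<1$. If $a_k\ge1$, every point containing $k$ has $g_i\le0$, and $a_k$ does not increase. If $a_k<1$, then $a_k^+\le(1+2\eta q\tau)^q\le2$ for small $\tau_0$.
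\end{proof}

The positive coordinates along the training directions of other classes obey \eqref{eq:update} with target $0$ in place of $1$. They stay positive and decrease, so they converge to a fixed point. A positive limit would have a nonzero gradient, so they converge to zero. They therefore satisfy parts 1 and 3 of Theorem~\ref{thm:main}, and we do not consider them again.

We have $a_k^+=a_k(1+z_k)^q$, $h_k^+=h_k(1+z_k)^{2-q}$ and $(q-2)h_kz_k=s_k$. Taylor expansion gives
\begin{equation}\label{eq:taylor}
\Delta a_k=(1+O(\tau))\,qs_k\lambda_ka_k^{1+\theta},\qquad
\Delta h_k=-s_k+\Delta Q_k,\qquad
\Delta Q_k=(1+O(\tau))\frac{q-1}2s_k^2\lambda_ka_k^\theta\ge0 .
\end{equation}
The middle identity defines $Q_k$, with $Q_k^{(0)}=0$. Introduce the accumulated residuals
\[
R_i^{(t)}=\frac{\eta q}n\sum_{t'<t}g_i^{(t')},\qquad R^{(t)}=\sum_{i\notin\cW}R_i^{(t)} .
\]
Then
\begin{equation}\label{eq:depth}
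h_k^{(t)}=h_k^{(0)}-\sum_i\chi_{ik}R_i^{(t)}+Q_k^{(t)},
\end{equation}
and the corrections satisfy
\begin{equation}\label{eq:Q}
\Delta Q_k\le C\min\{1,\,G,\,G/h_k,\,1/h_k\}\ \ (k\in\cV),\qquad
\sum_{i\in[n]}\Delta Q_{k(i)}\le\frac{C\beta^2}{n}G\le C\omega G .
\end{equation}

Finally, every noise unit has initial depth at least $B/\mathrm{polylog}(n)$, while $D/n\le\omega B$. So if $R_i^{(t)}\le CD/n$, then \eqref{eq:depth} shows that each noise unit of point $i$ retains at least half of its initial depth. Their total share is then $\tO(m\beta^q\sigma_0^q)$. Thus, for any constant $C$,
\begin{equation}\label{eq:quiet}
R_i^{(t)}\le CD/n\quad\Longrightarrow\quad
\text{the noise units of point $i$ have total share at most $n^{-9}$ at time $t$.}
\end{equation}

\subsection{Overview of Analysis}

The first lemma bounds all future oscillation in terms of the present depths of a few units. These are units that could fit the data stably on their own.

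\begin{lemma}[Energy inequality]\label{lem:energy}
For every $t_0\ge0$,
\[
\sup_{t\ge t_0}h_1^{(t)}+\sum_{t\ge t_0}G^{(t)}\le
C\Big(n^2+\max_{k\le N}h_k^{(t_0)}+\sum_{i\in\cW}h_{k(i)}^{(t_0)}\Big).
\]
In particular, \eqref{eq:init} gives $\sup_th_1^{(t)}+\sum_tG^{(t)}\le CD$.
\end{lemma}

The second lemma will force at least $N$ units to be active.

\begin{lemma}[Convergence to a stable point]\label{lem:conv}
The shares converge to a vector $a^{(\infty)}$ with zero residuals. Almost surely, $S(a^{(\infty)})\le n/(n-|\cW|)$.
\end{lemma}

The last two lemmas show that the weak data barely move the queue, and that the queue stops at unit $N$.

\begin{lemma}[Influence of weak data]\label{lem:weak}
For all $t$, we have $\sum_{i\in\cW}\big(|R_i^{(t)}|+h_{k(i)}^{(t)}\big)\le E$. Consequently, by \eqref{eq:depth},
\begin{equation}\label{eq:queue}
\big|h_k^{(t)}-h_k^{(0)}+R^{(t)}-Q_k^{(t)}\big|\le E\qquad\text{for all }k\in\cV .
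\end{equation}
\end{lemma}

\begin{lemma}[The queue stops]\label{lem:stop}
For all $t$, we have $R^{(t)}\le h_N^{(0)}+CE$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 follows from Lemma~\ref{lem:conv}.

For part 3, let $k>N$ be a view unit. By \eqref{eq:queue}, Lemma~\ref{lem:stop} and \eqref{eq:init},
\[
h_k^{(t)}\ge h_{N+1}^{(0)}-h_N^{(0)}-CE\ge\gamma D/2 .
\]
Since $D^{-1/\theta}=\sigma_0^q$ and $1/\theta\le3$, this gives $a_k^{(t)}\le(2/\gamma)^3\sigma_0^q$, as claimed. In particular, these units have total share at most $n^{-9}$.

For part 2, Lemma~\ref{lem:stop} shows that at each time some strong point has $R_i^{(t)}\le CD/n$. By \eqref{eq:quiet}, its noise contributes at most $n^{-9}$. All residuals tend to zero, and strong points contain every view. Hence $1-2n^{-9}\le\sum_{k\le N}a_k^{(\infty)}\le1$.

For any share vector $a$ and any $k\le N$, convexity applied to the other $N-1$ shares gives
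\[
\Big(\sum_{k'\le N}a_{k'}-a_k\Big)^{1+\theta}\le\frac{(N-1)^\theta S(a)}{\kappa}.
\]
As $\kappa=\Gamma^\theta$ and $\theta/(1+\theta)=(q-2)/(2q-2)$, this reads
\begin{equation}\label{eq:share}
a_k\ge\sum_{k'\le N}a_{k'}-(1-c_\eta)S(a)^{1/(1+\theta)} .
\end{equation}
Lemma~\ref{lem:conv} gives $S(a^{(\infty)})\le1+o(1)$, so $a_k^{(\infty)}\ge c_\eta-o(1)$.

Finally, let $p$ be the probability vector proportional to $(a_k^{(\infty)})_{k\le N}$. By Jensen's inequality,
\[
\sum_kp_k\log(Np_k)\le\frac1\theta\log\sum_kp_k(Np_k)^\theta
\le\frac1\theta\log\frac{N^\theta(1+o(1))}{\kappa}=\log\frac N\Gamma+o(1).
\]
Pinsker's inequality gives the last claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:energy}}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $a^*\ge0$ be any vector with $\sum_k\chi_{ik}a_k^*=1$ for all $i$. Define
\[
\Phi=\sum_k\Big(\frac{u_k^2}2+a_k^*h_k\Big),\qquad
P=\sum_ks_k^2\lambda_ka_k^{1+\theta},\qquad
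P^*=\sum_ks_k^2\lambda_k(a_k^*)^{1+\theta}.
\]

\emph{Step 1: one step of $\Phi$.}
By \eqref{eq:update}, $\Delta(u_k^2/2)=s_ka_k+\frac12s_k^2\lambda_ka_k^{1+\theta}$. Also $\sum_ks_k(a_k-a_k^*)=-\eta qG$. Young's inequality with exponents $1+\theta$ and $(1+\theta)/\theta$ gives
\[
a_k^{1+\theta}+(q-1)a_k^*a_k^\theta\le\frac q2\big(a_k^{1+\theta}+(a_k^*)^{1+\theta}\big).
\]
Combining these facts with \eqref{eq:taylor},
\begin{equation}\label{eq:phi}
\Delta\Phi\le-\eta qG+(1+O(\tau))\frac q4(P+P^*).
\end{equation}

\emph{Step 2: bounding $P^*$.}
For view units, $s_k^2\le\eta^2q^2G=2\eta\kappa G$. For the noise units of point $i$, we have $s_k^2=2\eta\kappa g_i^2/n^2$, and their values $(a_k^*)^{1+\theta}$ sum to at most $1$. Hence
\begin{equation}\label{eq:Pstar}
P^*\le2\eta G\big(S(a^*)+\kappa\omega\big).
\end{equation}

\emph{Step 3: bounding $P$.}
The current sharpness may be far above $2/\eta$, so Step 2 cannot be repeated for $P$. Instead, we use that $\ell$ is even and convex:
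\[
\ell(\varepsilon_i^+)=\ell(-\varepsilon_i^+)\ge\ell(\varepsilon_i)-g_i(\varepsilon_i^++\varepsilon_i).
\]
So $g_i(\varepsilon_i-\varepsilon_i^+)\le2g_i\varepsilon_i+\ell(\varepsilon_i^+)-\ell(\varepsilon_i)$. All terms $s_k\Delta a_k$ are nonnegative, so \eqref{eq:taylor} gives
\begin{equation}\label{eq:P}
(1-O(\tau))\,qP\le\sum_ks_k\Delta a_k=\frac{\eta q}n\sum_ig_i(\varepsilon_i-\varepsilon_i^+)\le\eta q\,(2G+\Delta\cL).
\end{equation}
In particular, $2G+\Delta\cL\ge0$. By \eqref{eq:phi}, \eqref{eq:Pstar} and \eqref{eq:P}, there is a constant $C_1=C_1(q,\eta)$ such that
\begin{equation}\label{eq:key}
\Delta\Phi\le-\eta qG\Big(1-(1+C_1\tau)\frac{1+S(a^*)+\kappa\omega}2\Big)+(1+C_1\tau)\frac{\eta q}4\Delta\cL .
\end{equation}

\emph{Step 4: choosing $a^*$.}
Put $a_k^*=1/N$ for $k\le N$. For $i\in\cW$, put $a^*_{k(i)}=1-\sum_{k\le N}\chi_{ik}/N$. Set all other entries to zero. Then $S(a^*)=(\Gamma/N)^\theta<1$. For small $\tau_0$ and large $n$, the large parenthesis in \eqref{eq:key} is at least a positive constant. The last term telescopes, and $0\le\cL\le Cm$ by Lemma~\ref{lem:bounded}. Therefore, for all $T\ge t_0$,
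\[
\Phi^{(T)}+c\sum_{t_0\le t<T}G^{(t)}\le\Phi^{(t_0)}+Cm .
\]
There are at most $m(K+n)$ units, and each has $u_k^2\le2$. So
\[
h_1/N\le\Phi\le Cn^2+\max_{k\le N}h_k+\sum_{i\in\cW}h_{k(i)},
\]
and the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conv}}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
\emph{Step 1: convergence.}
Lemma~\ref{lem:energy} gives $G^{(t)}\to0$, so all residuals tend to zero. Let $a^*$ now be a limit point of the bounded sequence $a^{(t)}$. It interpolates. Form $\Phi$ with this $a^*$, omitting the terms $a_k^*h_k$ for which $a_k^*=0$.

As a function of $a_k$, the $k$-th summand of $\Phi$ has derivative $(a_k-a_k^*)/(q\lambda_ka_k^{1+\theta})$. So it has its unique minimum at $a_k^*$, is continuous there, and is strictly monotone on each side. By \eqref{eq:phi} and Lemma~\ref{lem:bounded}, $\Delta\Phi\le C_nG$ for some $C_n$ independent of $t$. Since $\sum_tG^{(t)}<\infty$ and $\Phi\ge0$, the sequence $\Phi^{(t)}$ converges. Along a subsequence it tends to the minimum of $\Phi$. Hence the whole sequence does, and $a^{(t)}\to a^*$.

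\emph{Step 2: unstable limits have probability zero.}
This is the standard argument \citep[cf.][]{ahn22}, adapted to our piecewise smooth loss. Let $\mathcal G$ be the map \eqref{eq:update} on the invariant region of Lemma~\ref{lem:bounded}. At each point it agrees with one of $3^n$ polynomial maps, according to the pieces of $\ell$ in use. Because $q\ge3$, each of these maps has Jacobian determinant $1$ at $u=0$. The determinant is thus nonzero almost everywhere, and preimages of null sets under $\mathcal G$ are null.

Let $\bar u$ be an interpolating point. Near $\bar u$, the map $\mathcal G$ agrees with the polynomial map of the square loss. Its Jacobian at $\bar u$ is $I-\eta H$, where $H=\frac1n\sum_i\nabla\varepsilon_i\nabla\varepsilon_i^\top$. Suppose that $\eta\lambda_{\max}(H)>2$. Let $U$ be the span of the eigenvectors of $I-\eta H$ whose eigenvalues have modulus greater than $1$, and let $\mu>1$ be the least such modulus. Take an open ball around $\bar u$ on which $\mathcal G-(I-\eta H)$ is $\epsilon$-Lipschitz, with $\epsilon=(\mu-1)/5$.

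Consider two orbits that stay in this ball. Split their difference as $y_1+y_2\in U\oplus U^\perp$. If $\|y_1\|>\|y_2\|$, then
\[
\|y_1^+\|\ge(\mu-2\epsilon)\|y_1\|>(1+2\epsilon)\|y_1\|\ge\|y_2^+\| .
\]
The inequality persists and $\|y_1\|$ grows geometrically, which is impossible. So the set of points whose orbits stay in the ball meets each translate of $U$ at most once. By Fubini's theorem it is null.

Countably many such balls cover all interpolating points with $\eta\lambda_{\max}(H)>2$. An orbit converging to one of these points eventually stays in one of the balls. Given the data and the set of units, the initialization has a density. Hence $\eta\lambda_{\max}(H)\le2$ at the limit almost surely.

\emph{Step 3: the sharpness bound.}
Let $p$ have entries $qu_k^{q-1}$ on view units and zero on noise units, evaluated at the limit. Each strong point has $\langle\nabla\varepsilon_i,p\rangle=-\|p\|^2$. Therefore $\lambda_{\max}(H)\ge(1-|\cW|/n)\|p\|^2$. Since $\eta\|p\|^2=2S(a^{(\infty)})$, the claim follows.
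\end{proof}

\subsection{Proof of Lemma~\ref{lem:weak}}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
By \eqref{eq:Q} and Lemma~\ref{lem:energy}, $\sum_iQ_{k(i)}^{(t)}\le C\omega D$ for all $t$.

\emph{Step 1: upper bound on $R_i$.}
Depths are positive, so \eqref{eq:depth} gives $R_i\le B+Q_{k(i)}$. With \eqref{eq:init}, we get $\sum_{i\in\cW}\max\{R_i,0\}=\tO(\omega D)$.

\emph{Step 2: some strong point keeps a shallow noise unit.}
Apply \eqref{eq:depth} to unit $1$. Using $h_1\le CD$ and Step 1, we obtain $R\ge-CD$. Let $\underline h=\min_{i\notin\cW}h_{k(i)}$. Averaging \eqref{eq:depth} over the strong points shows that, at all times,
\[
0<\underline h\le B+CD/n\le C_2B
\]
for a constant $C_2$.

\emph{Step 3: lower bound on $R_i$.}
Fix $i\in\cW$ and a time at which $R_i\le-2C_2mB$. By \eqref{eq:depth}, every noise unit of $i$ has depth at least $2C_2mB$. Let $i'$ be a strong point attaining $\underline h^+$. Lemma~\ref{lem:bounded} gives $h_{k(i')}\le2h^+_{k(i')}\le2C_2B$.

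The share of a noise unit is proportional to $h^{-1/\theta}$, and $1/\theta>1$. So the at most $m$ noise units of $i$ have total share at most $a_{k(i')}$. The point $i'$ also contains every view. Hence $\varepsilon_i\ge\varepsilon_{i'}$, and so $\Delta R_i\ge\Delta R_{i'}$. It follows that
\[
\underline h^+=h^+_{k(i')}\ge h_{k(i')}-\Delta R_{i'}\ge\underline h-\Delta R_i .
\]
Thus $R_i+\underline h$ does not decrease at any step that starts with $R_i\le-2C_2mB$. Since $R_i^{(0)}=0$, $|\Delta R_i|\le C$ and $0<\underline h\le C_2B$, we conclude that $R_i\ge-CmB$ at all times.

Steps 1 and 3 and \eqref{eq:init} give $\sum_{i\in\cW}|R_i|=\tO(\omega D)$. The inequality $h_{k(i)}\le B+|R_i|+Q_{k(i)}$ gives the same bound for $\sum_{i\in\cW}h_{k(i)}$. For large $n$, the total is at most $E$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stop}}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
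Let $t_1$ be the first time with $R^{(t_1)}\ge h_N^{(0)}$. If there is no such time, we are done. Otherwise $R^{(t_1)}\le h_N^{(0)}+C$, and $R^{(t)}\le R^{(t_1)}$ for $t\le t_1$.

We claim that $h_k^{(t_1)}\le4E$ for every $k\le N$. By \eqref{eq:Q} and Lemma~\ref{lem:energy}, the steps with $h_k>E$ contribute at most $CD/E\le E/2$ to $Q_k$ in total. If $h_k>E$ throughout $[0,t_1]$, then \eqref{eq:queue} gives
\[
h_k^{(t_1)}\le h_k^{(0)}-R^{(t_1)}+2E\le2E .
\]
Otherwise, let $t_0\le t_1$ be the last time with $h_k^{(t_0)}\le E$. Then $Q_k^{(t_1)}-Q_k^{(t_0)}\le C+E/2\le E$. Applying \eqref{eq:queue} at $t_0$ and $t_1$ gives
\[
h_k^{(t_1)}\le h_k^{(t_0)}-\big(R^{(t_1)}-R^{(t_0)}\big)+3E\le4E .
\]
This proves the claim.

Now apply Lemma~\ref{lem:energy} from time $t_1$. By the claim and Lemma~\ref{lem:weak}, $\sum_{t\ge t_1}G^{(t)}\le CE$. So $Q_1$ increases by at most $CE$ after $t_1$. For $t\ge t_1$, \eqref{eq:queue} for unit $1$ and $h_1^{(t)}>0$ give
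\[
R^{(t)}-R^{(t_1)}\le h_1^{(t_1)}+Q_1^{(t)}-Q_1^{(t_1)}+2E\le CE .\qedhere
\]
\end{proof}

\section{Proof of the Ensemble Equivalence (Theorem~\ref{thm:ensemble})}\label{app:ensemble}

\begin{proof}[Proof of Theorem~\ref{thm:ensemble}]
\emph{Step 1: the coupling.}
The ranking of the $mK$ pairs of a class is a uniform permutation, independent of the data and of the other classes. Its first $N$ entries are a sample without replacement. So the law of $(l_{j,1},\dots,l_{j,N})$ is within total variation distance $N^2/(mK)$ of that of $N$ independent uniform elements of $[K]$. This proves the formula for $\mathbb E[M]$.

The top-ranked views of the $N$ ensemble members are exactly independent and uniform. Couple the two arrays of views so that they agree with probability $1-O(1/m)$. Then draw each initialization from its conditional law given its views. Part 1 follows from Theorem~\ref{thm:main}, applied to all $N+1$ networks.

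\emph{Step 2: fresh noise.}
Call $\nu\in[d]$ \emph{fresh} if $\eb_\nu$ does not occur in the training set. The other directions have probability at most $Jn/d=o(\rho)$. Coordinates along fresh directions never move. So the response of $F_j$ to a fresh patch $\beta\eb_\nu$ is $\beta^q\sigma_0^qZ_{j,\nu}$, where $Z_{j,\nu}$ is a sum of $m$ independent copies of $\sigma(X)$ with $X\sim\mathcal N(0,1)$. Given the data, the $Z_{j,\nu}$ are independent and identically distributed.

By Markov's inequality, $\mathbb P(Z_{j,\nu}>n^3)=O(n^{-2})$. Except with probability $e^{-\Omega(m)}$, one of the $m$ Gaussians exceeds $1$. Conditionally on $X>1$, the variable $X^q$ has a bounded density. Hence $\mathbb P(|Z_{j,\nu}-Z_{j',\nu}|\le n^{-\zeta/8})=o(1)$ for $j\ne j'$.

Apply Hoeffding's inequality over the $\Omega(n^3)$ fresh directions. With probability $1-n^{-\Omega(1)}$, the following hold:
\begin{itemize}
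\item the fraction of fresh $\nu$ with $\max_jZ_{j,\nu}>n^3$ is $\tO(n^{-3/2})=o(\rho)$;
\item for each $j$, the fraction of fresh $\nu$ with $Z_{j,\nu}>\max_{j'\ne j}Z_{j',\nu}+n^{-\zeta/8}$ is $1/J+o(1)$.
\end{itemize}
The same argument applies to $\bar F$, where $Z_{j,\nu}$ is $1/N$ times a sum of $Nm$ copies.

\emph{Step 3: the outputs.}
Take a test point with label $y$, view set $A$ and fresh noise direction $\nu$. By Theorem~\ref{thm:main}(3) and $\beta^q\ge n^\zeta m$,
\begin{equation}\label{eq:test}
F_j(\xb)=\one\{j=y\}\sum_{k\le N}a^{(\infty)}_{y,k}\one\{l_{y,k}\in A\}
+\beta^q\sigma_0^q\big(Z_{j,\nu}+O(n^{-\zeta/4})\big).
\end{equation}
The same formula holds for $\bar F$, with shares $1/N-o(1)$ and its own $Z_{j,\nu}$. Outside a set of probability $o(\rho)$, the last term of \eqref{eq:test} is $O(n^{-8})$. Both share vectors sum to $1-o(1)$. So their sums over any subset differ by at most half of their $\ell_1$ distance, plus $o(1)$. Theorem~\ref{thm:main}(2) now gives part 2.

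If $A$ contains some $l_{y,k}$ with $k\le N$, then the first term of \eqref{eq:test} is at least a positive constant for $j=y$. The point is then classified correctly, outside the exceptional set. The remaining points have probability $\rho M$. On them the first term vanishes for every $j$. Since $\nu$ is independent of $(y,A)$, Step 2 shows that they are classified correctly with conditional probability $1/J+o(1)$. This proves part 3 for both $F$ and $\bar F$.
\end{proof}

\section{Proof of the Oscillation (Theorem~\ref{thm:osc})}\label{app:osc}

\begin{proof}[Proof of Theorem~\ref{thm:osc}]
We use the notation of Appendix~\ref{app:main}. Put $\delta=c_\eta/4$ and $T_0=C_3D$, where $C_3$ is a large constant. Define
\[
b_t=\frac1\tau\Big(1-\sum_{k\in\cV}a_k^{(t)}\Big),\qquad S_t=S(a^{(t)}),\qquad
[b]=\max\{-1,\min\{b,1\}\}.
\]

\emph{Step 1: a scalar recursion.}
For $t\le T_0$, every point has $R_i^{(t)}\le CD/n$, so \eqref{eq:quiet} applies to all points. In particular, a strong point has residual $\tau b_t+O(n^{-9})$. Also $|\cW|/n\le\omega$. Hence $s_k=\eta q\tau([b_t]+O(\omega))$ for all $k\in\cV$. If $b_t\ge-4\kappa$, then $S_t\le\kappa(1+4\kappa\tau)^2\le2\kappa$, and \eqref{eq:taylor} gives
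\begin{equation}\label{eq:scalar}
b_{t+1}=b_t-\big(2S_t+O(\tau)\big)[b_t]+O(\omega),\qquad S_{t+1}=S_t+O(\tau).
\end{equation}

\emph{Step 2: an invariant band.}
Say that time $t$ is \emph{in the band} if
\[
\sqrt\omega\le|b_t|\le\min\{2S_t-1/2,\,4\kappa\}.
\]
Suppose that $t<T_0$ is in the band and $S_t\ge1+\delta$. By \eqref{eq:scalar}, for large $n$,
\[
b_{t+1}=
\begin{cases}
-\big(2S_t-1+O(\tau)\big)\,b_t&\text{if }|b_t|\le1,\\
-\big(2S_t-|b_t|+O(\tau)\big)\operatorname{sign}(b_t)&\text{if }|b_t|>1.
\end{cases}
\]
For small $\tau_0$, the sign changes in both cases, and
\begin{equation}\label{eq:band}
\min\{(1+\delta)|b_t|,\,1/4\}\le|b_{t+1}|\le2S_t-1+O(\tau).
\end{equation}
So $t+1$ is in the band as well.

\emph{Step 3: the first approach to the label.}
Let $t_a$ be the first time with $b_t<3/2$. Before $\min\{t_a,T_0\}$, every residual exceeds $\tau$. So $s_1$ equals a number $s\in[\eta q\tau/2,\eta q\tau]$ determined by the data and the view of unit $1$. During this time $h_1$ follows the autonomous map
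\[
\varphi(h)=h(1+z)^{2-q},\qquad z=\frac s{(q-2)h}.
\]
On the range $h\ge2^{-\theta}/(q-2)$ allowed by Lemma~\ref{lem:bounded}, we have $z=O(\tau)$ and
\begin{equation}\label{eq:varphi}
h-s\le\varphi(h)\le h-\frac s2,\qquad
\varphi'(h)=\frac{1+(q-1)z}{(1+z)^{q-1}}\ge e^{-C/h^2}.
\end{equation}
Thus $t_a\le2D/s\le T_0/2$. By \eqref{eq:Q}, $Q_1^{(t_a)}\le C\sum_{t<t_a}1/h_1^{(t)}\le C\log D$. Subtracting \eqref{eq:queue} for unit $1$ from \eqref{eq:queue} for a view unit $k\ge2$ gives
\begin{equation}\label{eq:others}
h_k^{(t_a)}\ge\gamma D-2E-C\log D\ge\gamma D/2 .
\end{equation}
These units therefore have total share at most $n^{-9}$ at time $t_a$.

\emph{Step 4: the first approach misses the label.}
Suppose that $|b_{t_a}|<\sqrt\omega$. By Step 3, $|a_1^{(t_a)}-1|\le2\tau\sqrt\omega$. So the $\varphi$-orbit of $h_1^{(0)}$ meets a fixed interval $I$ of length $O(\sqrt\omega)$ around $1/(q-2)$.

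By \eqref{eq:varphi}, the preimages $I_t=\varphi^{-t}(I)$ are intervals with $\inf I_{t+1}\ge\inf I_t+s/2$. Their lengths are at most $|I|\exp\big(C\sum_{t'}(\inf I_{t'})^{-2}\big)=O(\sqrt\omega)$. Hence their union meets $[0,D]$ in a set of measure $O(D\sqrt\omega)$.

The variable $h_1^{(0)}=DX_1^{2-q}/(q-2)$ is independent of the data and of the view of unit $1$. By Lemma~\ref{lem:gauss}, its density is $\tO(1/D)$ on the range allowed by Lemma~\ref{lem:init}. So $|b_{t_a}|\ge\sqrt\omega$, except on an additional event of probability $\tO(\sqrt\omega)$. We assume this from now on.

\emph{Step 5: finalizing the proof.}
Let $t^\star$ be the first time $t\ge t_a$ with $S_t<1+\delta$. We have $S_{t_a-1}\le\kappa$, and \eqref{eq:scalar} gives
\[
3/2-2S_{t_a-1}-O(\tau)\le b_{t_a}<3/2 .
\]
Hence $|b_{t_a}|\le4\kappa$, and $t_a$ is in the band unless $t^\star=t_a$. By Step 2, the sign of $b_t$ alternates until $\min\{t^\star,T_0\}$. By \eqref{eq:band}, $|b_t|\ge1/4$ on this interval from some time $t_\circ=t_a+O(\log n)$ onward.

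At each of those times, every strong residual has the sign of $b_t$ and absolute value at least $\tau/5$. Thus $G^{(t)}\ge\tau^2/50$. Lemma~\ref{lem:energy} allows only $CD$ such times, with $C$ independent of $C_3$. Taking $C_3$ large gives $t^\star\le T_0$.

At time $t^\star$ we have $|b_{t^\star}|\le4\kappa$. By Theorem~\ref{thm:main}(3),
\[
\sum_{k\le N}a_k^{(t^\star)}\ge1-4\kappa\tau-n^{-9}\ge1-\delta .
\]
Then \eqref{eq:share} gives $a_k^{(t^\star)}\ge1-\delta-(1-c_\eta)(1+\delta)\ge c_\eta/2$ for all $k\le N$. In particular, $h_2^{(t^\star)}\le C$. A depth falls by at most $\eta q\tau$ per step, so \eqref{eq:others} gives $t^\star-t_a\ge c\gamma D$. Since $t_\circ-t_a=O(\log n)$, the same bound holds for $t^\star-t_\circ$ with a smaller constant.
\end{proof}

\end{document}
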